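# Robust generalization under NAS: counterexamples, a correction, and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) bound the clean and robust errors of adversarially trained residual networks in terms of two mixed neural tangent kernel (NTK) matrices. We show that their theorem is false as stated, so it has no proof at full strength. It fails for two independent reasons, already for a three-layer ReLU network on the circle. The step size does not match the scaling of the network, and the perturbed inputs in the kernel matrices can reveal the labels. We then prove both bounds, without their depth factor, under the standard NTK scaling, a restriction on the perturbation radius, and some technical amendments. The proof uses one continuity lemma and one regret inequality. The main restriction on the radius is optimal up to a logarithmic factor.

## 1 Introduction

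Train-free neural architecture search (NAS) ranks networks by quantities computed at initialization. Under standard training, this practice is supported by error bounds of order $\sqrt{y^\top K^{-1}y/N}$, where $K$ is the NTK matrix of $N$ examples (Cao & Gu, 2019). Theorem 1 of Wu et al. (2024) asserts analogous bounds for a mixture of standard and adversarial training. There, $K$ is replaced by matrices built from clean, perturbed, and twice-perturbed inputs.

Their argument passes through eight auxiliary lemmas and treats the two errors separately. An attempt to shorten it raises two questions. *When do the mixed kernels control the test error? How little analysis is needed to prove that they do?*

Our contributions are the following.

- We disprove the published statement (Proposition 1). Both inequalities fail with the printed scaling. Both still fail after the scaling is repaired, because they can certify vanishing test error on purely random labels.
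- We prove a corrected statement (Theorem 1) for every depth, skip pattern, mixing weight, and bounded adversary. It has more hypotheses than the published statement. We show that the two main changes cannot be dropped, and list the others in Section 4.
- Our proof uses a single comparator for both errors. It needs no almost-convexity lemma, no perturbation bound for inverse kernels, and no imported estimate on neural networks. It also gives a guarantee for every radius in terms of a robust margin (Corollary 1).

## 2 Related work

**NTK and generalization.** The NTK is due to Jacot et al. (2018). Cao & Gu (2019) analyze deep ReLU networks by combining linearization, a regret bound, and the online-to-batch conversion of Cesa-Bianchi et al. (2004). Zhu et al. (2022) and Wu et al. (2024) follow this outline, and so do we. Our regret step follows Ji & Telgarsky (2020), who linearize at the current iterate and control both the loss and the distance travelled with one inequality. Counting the neurons whose pre-activations move appreciably is a standard device (Allen-Zhu et al., 2019). We need only a qualitative version of it, which we prove.

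**Adversarial training.** Gao et al. (2019) treat an arbitrary attack as an online adversary, compare with a kernel function that fits whole perturbation sets, and obtain estimates uniform in the input. We use all three ideas. Their results, like those of Zhang et al. (2020), concern training loss. Li & Telgarsky (2023) bound the robust test error of shallow networks under an optimal attack. Bietti et al. (2019) use a kernel norm to bound the margin lost under perturbation.

**Label leaking.** Kurakin et al. (2017) observed empirically that an attack computed from the true label can encode that label. Our second counterexample is an exact instance of this effect. We know of no earlier correction or alternative proof of the theorem of Wu et al. (2024).

## 3 Robust generalization guarantees

### 3.1 Problem setting

For depth $L\ge3$, width $m$, and input scale $s$, consider the residual fully-connected network (FCNN)

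$$
f_0=sx,\qquad f_l=c_l\,\sigma_l(W_lf_{l-1})+\alpha_{l-1}f_{l-1}\quad(1\le l<L),\qquad f(x,W)=\langle w_L,f_{L-1}\rangle .
$$

The first layer has $c_1=1$ and no skip term. For $l\ge2$, we have $c_l=1/L$ and $\alpha_{l-1}\in\{0,1\}$. The initial weights $W^{[1]}$ have independent $\mathcal N(0,1/m)$ entries.

Wu et al. take $s=1$. The standard NTK scaling is $s=\sqrt m$. For ReLU, it is equivalent to the output factor $\sqrt m$ in Cao & Gu (2019).

**Assumption 1 (Inputs).** Inputs and their perturbations lie in a set $\mathcal X\subseteq\mathbb S^{d-1}$, and labels lie in $\{\pm1\}$.

**Assumption 2 (Lipschitz activations).** Each $\sigma_l$ is $C_{\rm Lip}$-Lipschitz, and $|\sigma_l(0)|\le C_{\rm Lip}$.

**Assumption 3 (Derivatives).** Each $\sigma_l$ is non-constant. The version of $\sigma_l'$ used in backpropagation is Borel, bounded by $C_{\rm Lip}$, and continuous at almost every point.

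**Remarks:** *a)* The first two assumptions are those of Wu et al. *b)* The third is ours. It holds for ReLU, LeakyReLU, sigmoid, tanh, and Swish.

Let $B(x,\rho)=\{x'\in\mathcal X:\|x'-x\|\le\rho\}$. An adversary is a measurable map $\mathcal A_\rho(x,y,W)\in B(x,\rho)$. The worst-case adversary $\mathcal A^*_\rho$ minimizes $yf(\cdot,W)$ over this set.

Training uses i.i.d. examples $(x_i,y_i)\sim\mathcal D$ for $i\le N$, the loss $\ell(z)=\log(1+e^{-z})$, and a weight $\beta\in[0,1]$. With $x_i'=\mathcal A_\rho(x_i,y_i,W^{[i]})$ held fixed, the update is

$$
W^{[i+1]}=W^{[i]}-\gamma\nabla\mathcal L_i(W^{[i]}),\qquad 
\mathcal L_i(W)=(1-\beta)\,\ell(y_if(x_i,W))+\beta\,\ell(y_if(x_i',W)).
$$

The output is a uniformly random iterate. Its errors on a fresh example are

$$
E_{\rm clean}=\frac1N\sum_{i=1}^N\mathbb P_{(x,y)}\big[yf(x,W^{[i]})<0\big],\qquad
E_{\rm robust}=\frac1N\sum_{i=1}^N\mathbb P_{(x,y)}\big[yf(\mathcal A_\rho(x,y,W^{[i]}),W^{[i]})<0\big].
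$$

### 3.2 Generalization bounds

Write $\phi(x,W)=s^{-1}\nabla_Wf(x,W)$ and $\phi(x)=\phi(x,W^{[1]})$. The NTK is the limit in probability
$$k(x,x')=\lim_{m\to\infty}\langle\phi(x),\phi(x')\rangle,\qquad x,x'\in\mathbb S^{d-1}.$$
As in Wu et al., the existence of this deterministic limit is part of the setting. Let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\Phi(x)=k(x,\cdot)$.

Let $\hat x_i=\mathcal A_\rho^*(x_i,y_i,W^{[1]})$ and $\check x_i=\mathcal A_\rho^*(\hat x_i,y_i,W^{[1]})$. The matrices $K_{\rm all}$ and $\widetilde K_{\rm all}$ of Wu et al. are, respectively, the Gram matrices of the families

$$
(1-\beta)\Phi(x_i)+\beta\Phi(\hat x_i)\qquad\text{and}\qquad(1-\beta)\Phi(\hat x_i)+\beta\Phi(\check x_i). \tag{1}
$$

Let $\mathbf y=(y_1,\dots,y_N)^\top$ and fix $\nu\in(0,1]$. Define

$$
Q=\min\{\mathbf y^\top K_{\rm all}^{-1}\mathbf y,\ \mathbf y^\top\widetilde K_{\rm all}^{-1}\mathbf y\},\qquad
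\gamma(R)=\frac{\nu R}{\sqrt{C_{\rm Lip}}\,e^{C_{\rm Lip}}\,m\sqrt N},\qquad
\omega=\sup_{\|x-x'\|\le\rho}\|\Phi(x)-\Phi(x')\|,
$$

where a singular matrix contributes $+\infty$ to the minimum.

**The published claim.** Theorem 1 of Wu et al. takes $s=1$, Assumptions 1 and 2, the step size $\gamma(\sqrt Q)$ with small $\nu$, and any $\rho\le1$. It asserts that, with probability at least $1-\delta$,

$$
\begin{aligned}
E_{\rm clean}&\le\widetilde{\mathcal O}\Big(L\sqrt{\mathbf y^\top K_{\rm all}^{-1}\mathbf y/N}\Big)+\mathcal O\big(\sqrt{\log(1/\delta)/N}\big),\\
E_{\rm robust}&\le\widetilde{\mathcal O}\Big(L\sqrt{\mathbf y^\top \widetilde K_{\rm all}^{-1}\mathbf y/N}\Big)+\mathcal O\big(\sqrt{\log(1/\delta)/N}\big).
\end{aligned}\tag{2}
$$

The width must exceed a threshold depending on $N,L,C_{\rm Lip},\beta,\rho,\delta$ and the least eigenvalues of the two matrices. As usual, we read the last dependence as dependence on a positive lower bound. The notation $\widetilde{\mathcal O}$ hides powers of $\log(N/\delta)$.

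The following result, proved in Appendix C, refutes this claim.

**Proposition 1 (Counterexamples).** *Take $L=3$, $\sigma_1=\mathrm{ReLU}$, $\sigma_2=\mathrm{id}$, $\alpha_1=0$, $\mathcal X=\mathbb S^1$, and $\mathcal A_\rho=\mathcal A_\rho^*$. Let $x=(\cos t,\sin t)$ with $t$ uniform on $[-\vartheta/4,\vartheta/4]$, where $\vartheta=2\arcsin(\rho/2)$.*

*There are absolute constants $\rho_0,C_1>0$ such that the following holds for all $N\ge2$, $\beta\in[0,1]$, and $0<\rho\le\rho_0$. In each case below, there is $\lambda_0>0$ such that, for all sufficiently large $m$, with probability at least $1/5$, both matrices have least eigenvalue at least $\lambda_0$ and the stated conclusions hold for every step size $\gamma(R)$ with $0<R\le2\sqrt Q$.*

*a) Let $s=1$ and $y\equiv1$. Then both quadratic forms in (2) are at most $C_1$, but $E_{\rm clean}=E_{\rm robust}=1$.*

*b) Let $s\in\{1,\sqrt m\}$, and let $y$ be a uniform sign independent of $x$. Then*
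$$
\beta^2\,\mathbf y^\top K_{\rm all}^{-1}\mathbf y\le C_1/\rho,\qquad \mathbf y^\top\widetilde K_{\rm all}^{-1}\mathbf y\le C_1/\rho,\qquad\omega\sqrt Q\le C_1,
$$
*but $E_{\rm robust}\ge E_{\rm clean}\ge1/6$.*

**Remarks:** *a)* Fix $\beta$, $\rho=\rho_0$, and $\delta=1/10$. Take $N$ large, and then $m$ large. Case a) contradicts both lines of (2). Under either scaling, case b) contradicts the robust bound for every $\beta$ and the clean bound for every $\beta>0$.

*b)* Two corresponding gaps are visible in Appendix C.2 of Wu et al. The Jacobian there carries a factor $m^{-1/2}$ that is absent from the definition of the kernel. Also, an error containing a fixed multiple of $\rho$ is bounded by $LR/\sqrt N$ by enlarging $m$, although that term does not decrease with $m$.

We now state the corrected theorem, whose proof is in Appendix B. Let $N\ge2$, $\delta\in(0,1/2]$, and $\Lambda=\log(N/\delta)$.

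**Theorem 1 (Corrected generalization bound).** *Let $s=\sqrt m$, and let Assumptions 1–3 hold. There are $C$, depending only on $C_{\rm Lip}$, and $m^\star$, depending only on $N,d,\delta,C_{\rm Lip}$ and the architecture, with the following property.*

*Let $m\ge m^\star$. Fix any $\mathcal D$, any $\beta\in[0,1]$, and any adversary of radius $0\le\rho\le(d+\Lambda)^{-1/2}$. Train with step size $\gamma(R)$, where $R$ is $\sqrt Q$ rounded up to an integer power of two. Then, with probability at least $1-\delta$ over the initialization and the sample,*

$$
\omega\sqrt Q\le\frac1{6\Lambda}\quad\Longrightarrow\quad\max\{E_{\rm clean},E_{\rm robust}\}\le\frac{C\Lambda^2}{\nu}\sqrt{\frac QN}.\tag{3}
$$

**Remarks:** *a)* The conclusion of (3) implies both lines of (2). It has no factor $L$ and uses the smaller quadratic form for both errors. The width threshold does not depend on any eigenvalue. At $\rho=0$, both radius conditions hold automatically, and we obtain a standard-training bound of the form given by Cao & Gu (2019).

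*b)* Apply Proposition 1 with $\rho=\min\{\rho_0,\Lambda^{-3}\}$ and $N$ large. Case a) satisfies both radius conditions, so $s=\sqrt m$ cannot be replaced by $s=1$. Case b) satisfies every hypothesis except the one on $\omega\sqrt Q$, so the threshold $1/(6\Lambda)$ cannot be raised to $C_1$. The threshold is therefore optimal up to a factor $\mathcal O(\Lambda)$.

For larger radii, the same proof works with a robust margin in place of $Q$. Define
$$R_\rho=\inf\{\|h\|_{\mathcal H}:\ y_ih\ge1\text{ on }B(x_i,\rho)\text{ for all }i\le N\}.$$

**Corollary 1 (Any radius).** *In the setting of Theorem 1, allow any $\rho\in[0,1]$, and let $R$ be $R_\rho$ rounded up to an integer power of two. With probability at least $1-\delta$, if $R_\rho<\infty$, then*
$$
(1-\beta)E_{\rm clean}+\beta E_{\rm robust}\le\frac{C(\Lambda+\rho\sqrt d)^2}{\nu}\,\frac{R_\rho}{\sqrt N}.
$$

## 4 Conclusion

The mixed kernels control both errors when the attack is too small to destroy the margin of their interpolant. In that regime, one comparator proves both bounds. Outside it, a small quadratic form may only reflect label information inserted by the attack.

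Theorem 1 falls short of the published statement, as any true theorem must. We showed that the change of scale and a restriction on $\omega\sqrt Q$ are needed. We do not claim necessity for the remaining changes:

- Assumption 3 and the condition $\rho\le(d+\Lambda)^{-1/2}$.
- The rounding of the step size, which changes it by a factor below two. The published step size depends on future examples, so a martingale inequality does not apply to it directly.
- The dependence of $m^\star$ on $d$ and on the activations themselves. Our proof gives no explicit value for $m^\star$.

Our probability is taken over the sample as well as the initialization, as online-to-batch conversion requires. We do not treat convolutional networks. Our results do not affect the benchmark measurements of Wu et al.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
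- A. Bietti, G. Mialon, D. Chen, J. Mairal. A kernel perspective for regularizing deep neural networks. ICML, 2019.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. D. Lee. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
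- A. Kurakin, I. Goodfellow, S. Bengio. Adversarial machine learning at scale. ICLR, 2017.
- J. D. Li, M. Telgarsky. On achieving optimal adversarial test error. ICLR, 2023.
- J. Serrin, D. E. Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. *Amer. Math. Monthly*, 1969.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wu, F. Liu, C.-J. Simon-Gabriel, G. G. Chrysos, V. Cevher. Robust NAS under adversarial training: benchmark, theory, and beyond. ICLR, 2024. arXiv:2403.13134.
- Y. Zhang, O. Plevrakis, S. S. Du, X. Li, Z. Song, S. Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. NeurIPS, 2020.
- Z. Zhu, F. Liu, G. G. Chrysos, V. Cevher. Generalization properties of NAS under activation and skip connection search. NeurIPS, 2022.

## Contents of the Appendix

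- Appendix A fixes notation and states the classical facts we use.
- Appendix B proves Theorem 1 and Corollary 1.
- Appendix C proves Proposition 1.

## A Notation and standard facts

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius, or Hilbert norm. The constant $C$ depends only on $C_{\rm Lip}$ and may change between occurrences. We write "w.h.p." for "with probability tending to one as $m\to\infty$, all other parameters being fixed".

For (F1)–(F4), see Vershynin (2018) and Boucheron et al. (2013).

- **(F1)** An $m\times n$ matrix with $n\le m$ and i.i.d. $\mathcal N(0,1/m)$ entries has spectral norm at most $3$ with probability at least $1-2e^{-m/2}$.
- **(F2)** A $\lambda$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $r$ with probability at most $2e^{-r^2/(2\lambda^2)}$.
- **(F3)** (Sudakov–Fernique.) If centered separable Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
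- **(F4)** (Azuma–Hoeffding.) For an adapted sequence $Z_i\in[0,1]$, with probability at least $1-\delta$ we have $\frac1N\sum_{i\le N}(\mathbb E[Z_i\mid\text{past}]-Z_i)\le\sqrt{2\log(1/\delta)/N}$.
- **(F5)** (Serrin & Varberg, 1969.) For Lipschitz functions $\sigma,z$ of one real variable, $(\sigma\circ z)'=\sigma'(z)z'$ almost everywhere, whatever finite values $\sigma'$ is assigned on a null set.

Applying (F5) to each neuron along a segment gives

$$
f(x,W')-f(x,W)=s\int_0^1\langle\phi(x,W+r(W'-W)),\,W'-W\rangle\,dr.\tag{4}
$$

## B Proof of the generalization bounds

Throughout this appendix, $s=\sqrt m$.

### B.1 An auxiliary lemma

**Lemma 1 (Continuity of the gradient).** *There is $G\ge1$, depending only on $C_{\rm Lip}$, with the following property. For every $\epsilon>0$, there is $\tau\in(0,1]$ such that, w.h.p.,*
$$
\|\phi(x,W)\|\le G\qquad\text{and}\qquad\|\phi(x',W)-\phi(x)\|\le\epsilon
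$$
*for all $x,x'\in\mathbb S^{d-1}$ and all $W$ with $\|x'-x\|\le\tau$ and $\|W-W^{[1]}\|\le\tau$.*

*Proof.* Put $a_l=f_l/\sqrt m$, $z_l=W_lf_{l-1}$, and $D_l=\operatorname{diag}\sigma_l'(z_l)$. Define the backward vectors by
$$b_{L-1}=w_L,\qquad b_{l-1}=(c_lW_l^\top D_l+\alpha_{l-1}I)\,b_l.$$
The blocks of $\phi$ are $c_lD_lb_la_{l-1}^\top$ for $l<L$, and $a_{L-1}$.

By (F1), w.h.p. every layer has spectral norm at most $4$ throughout the ball $\|W-W^{[1]}\|\le1$. There,
$$\|a_l\|\le(1+Cc_l)\|a_{l-1}\|+Cc_l,\qquad \|b_{l-1}\|\le(1+Cc_l)\|b_l\|.$$
Since $\sum_lc_l\le2$, the norms of $a_l$, $b_l$, and $\phi$ are all bounded by a constant $G\ge1$.

Now fix $x$. Let $\Delta$ denote the change from $(x,W^{[1]})$ to $(x',W)$, and evaluate all other quantities at $(x,W^{[1]})$. Subtracting the recursions gives
$$
\begin{aligned}
\|\Delta z_l\|/\sqrt m&\le4\|\Delta a_{l-1}\|+C\tau,\\
\|\Delta a_l\|&\le(1+Cc_l)\|\Delta a_{l-1}\|+Cc_l\tau,\\
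\|\Delta b_{l-1}\|&\le(1+Cc_l)\|\Delta b_l\|+Cc_l\big(\tau+\|(\Delta D_l)b_l\|\big).
\end{aligned}
$$
As $\|\Delta a_0\|,\|\Delta b_{L-1}\|\le\tau$, we obtain $\|\Delta z_l\|\le C\tau\sqrt m$. By Hölder's inequality, we also obtain

$$
\|\Delta\phi\|\le C\tau+C\max_l\ m^{1/4}\|b_l\|_4\,\Big(\frac1m\sum_j|(\Delta D_l)_{jj}|^4\Big)^{1/4}.\tag{5}
$$

We bound the two factors in (5).

*The backward vectors are spread out.* Condition on hidden layers of spectral norm at most $3$. Then $b_l=Pw_L$ for a fixed matrix $P$ of spectral norm at most $C$. Its coordinates are centered Gaussians of variance at most $C/m$, so $\mathbb E\|b_l\|_4\le Cm^{-1/4}$. Moreover, $\|b_l\|_4$ is a $C/\sqrt m$-Lipschitz function of $\sqrt m\,w_L$. By (F2), $m^{1/4}\|b_l\|_4\le C$ w.h.p.

*The pre-activations do not degenerate.* Given the earlier layers, the coordinates of $z_l$ are i.i.d. copies of $\|a_{l-1}\|\zeta$, where $\zeta\sim\mathcal N(0,1)$. If $\|a_{l-1}\|\in[q,G]$ with $q>0$, then conditionally
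$$\mathbb E\|a_l\|^2\ge c_l^2\min_{q\le v\le G}\operatorname{Var}\sigma_l(v\zeta)>0,$$
because $\sigma_l$ is Lipschitz and non-constant. By (F2), the conditional variance of $\|a_l\|$ is at most $C/m$. Induction from $\|a_0\|=1$ yields a constant $q>0$, independent of $x$ and $m$, such that w.h.p. every $\|a_l\|$ lies in $[q,G]$.

*Few derivatives change.* Let
$$o_\tau(z)=\sup_{|z'-z|<\sqrt\tau}|\sigma_l'(z')-\sigma_l'(z)|^4.$$
Since $\|\Delta z_l\|\le C\tau\sqrt m$, at most $C\tau m$ coordinates of $z_l$ move by $\sqrt\tau$ or more. Hence, w.h.p. and simultaneously for all admissible $(x',W)$,
$$
\frac1m\sum_j|(\Delta D_l)_{jj}|^4\le C\tau+\frac1m\sum_jo_\tau(z_{l,j})\le C\tau+\frac Gq\,\mathbb E\,o_\tau(G\zeta).
$$
The second step uses Chebyshev's inequality for conditionally i.i.d. bounded terms. It also uses that the density of $v\zeta$ is at most $G/q$ times that of $G\zeta$ when $v\in[q,G]$. By Assumption 3 and dominated convergence, the right side tends to zero with $\tau$.

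Thus there is $\tau_0\in(0,1]$, independent of $x$, for which (5) is at most $\epsilon/2$ w.h.p. Apply this at every point of a finite $\tau_0/2$-net of the sphere. The triangle inequality proves the lemma with $\tau=\tau_0/2$. ∎

Letting $m\to\infty$ in the lemma gives $\|\Phi(x)\|\le G$, and $\|\Phi(x)-\Phi(x')\|\le\epsilon$ whenever $\|x-x'\|\le\tau$.

### B.2 Proof of Theorem 1

Write $B_i=B(x_i,\rho)$, $M=\Lambda+\rho\sqrt d$, and $\mathcal R=\{2^j:j\in\mathbb Z\}\cap[1/G,\sqrt N]$. Take $\epsilon=1/(12N)$, the corresponding $\tau$ from Lemma 1, and a finite $\tau$-net $T$ of the sphere.

**Step 1: three events.** For $m\ge m^\star$, each of the following holds with probability at least $1-\delta/3$.

(i) The conclusion of Lemma 1 holds, and $\|\Gamma_m^{1/2}-\Gamma^{1/2}\|\le\epsilon$, where $\Gamma_m$ and $\Gamma$ are the Gram matrices of $\phi$ and $\Phi$ on $T$. This follows from the definition of $k$ and the continuity of the matrix square root.

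(ii) For all $i\le N$ and $x\in B_i$,
$$
|f(x_i,W^{[1]})|\le C\sqrt\Lambda,\qquad|f(x,W^{[1]})-f(x_i,W^{[1]})|\le C\rho\sqrt{d+\Lambda}.
$$
To see this, condition on the sample and on hidden layers of spectral norm at most $3$. Then $f(x,W^{[1]})=\langle\xi,a_{L-1}(x)\rangle$ with $\xi$ standard Gaussian. By the forward recursions above, $a_{L-1}$ is bounded by $C$ and is $C$-Lipschitz. Compare with $C\langle\zeta,x-x_i\rangle$, where $\zeta\sim\mathcal N(0,I_d)$. By (F3), the supremum over $B_i$ of the difference of outputs, taken with either sign, has mean at most $C\rho\sqrt d$. This supremum is $C\rho$-Lipschitz in $\xi$. Now (F2) and a union bound give both estimates.

(iii) For every $R\in\mathcal R$, the run with step size $\gamma(R)$ satisfies
$$
E_{\rm clean}\le\frac1N\sum_i\mathbb 1\{y_if(x_i,W^{[i]})<0\}+C\sqrt{\Lambda/N},
$$
and likewise for $E_{\rm robust}$ with $x_i'$ in place of $x_i$. Indeed, for fixed $R$, the iterate $W^{[i]}$ depends only on the initialization and the first $i-1$ examples. Apply (F4) and a union bound over $\mathcal R$.

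Assume these events and the hypothesis of (3). The rest of the proof is deterministic.

**Step 2: one comparator.** Let $(\Psi_i)$ be the family in (1) that attains $Q$, and let $K$ be its Gram matrix. Put $h=2\sum_j(K^{-1}\mathbf y)_j\Psi_j$. Then $\|h\|=2\sqrt Q$ and $y_i\langle h,\Psi_i\rangle=2$.

Since $\|\Psi_i\|\le G$, we have $R\ge\sqrt Q\ge1/G$. If $R>\sqrt N$, the bound (3) is trivial, so we may assume $R\in\mathcal R$.

Each $x\in B_i$ is joined to each of $x_i,\hat x_i,\check x_i$ by at most three steps of length at most $\rho$. Thus $\|\Phi(x)-\Psi_i\|\le3\omega$, and $y_ih(x)\ge2-6\omega\sqrt Q\ge1$. We have shown

$$
\|h\|\le2R,\qquad y_ih\ge1\ \text{ on }B_i\text{ for all }i.\tag{6}
$$

For any finite family of vectors $(\psi_t)$ with Gram matrix $A$, the image of the ball of radius $r$ under $v\mapsto(\langle\psi_t,v\rangle)_t$ is $\{A^{1/2}e:\|e\|\le r\}$. By (i), there is therefore a weight vector $v$ with $\|v\|\le2R$ and $|\langle\phi(t),v\rangle-h(t)|\le2R\epsilon$ for all $t\in T$.

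Passing from a net point to a nearby $x$, and from $W^{[1]}$ to a nearby $W$, changes each of these two terms by at most $2R\epsilon$. Hence

$$
y_i\langle\phi(x,W),v\rangle\ge1-6R\epsilon\ge\tfrac12\qquad\text{for }x\in B_i,\ \|W-W^{[1]}\|\le\tau.\tag{7}
$$

**Step 3: regret.** Put $\theta_i=\sqrt m\,(W^{[i]}-W^{[1]})$, $\eta=m\gamma(R)$, and $g_i=m^{-1/2}\nabla\mathcal L_i(W^{[i]})$. Then $\theta_{i+1}=\theta_i-\eta g_i$ and $\eta\le CR/\sqrt N\le C$.

Since $|\ell'|\le1$, we have $\|g_i\|\le G$ whenever $\|W^{[i]}-W^{[1]}\|\le\tau$. By induction, $\|\theta_i\|\le\eta GN\le CN\le\tau\sqrt m$ for all $i\le N+1$, once $m^\star$ is large enough. So every iterate lies in this ball, and (4) gives

$$
|f(x,W^{[i]})-f(x,W^{[1]})-\langle\phi(x),\theta_i\rangle|\le\epsilon\|\theta_i\|\le C.\tag{8}
$$

Let $u=C'Mv$ for a sufficiently large constant $C'$ depending only on $C_{\rm Lip}$. For $x\in B_i$, the bounds (ii), (7), (8), and Lemma 1 give
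$$
y_i\big[f(x,W^{[i]})+\langle\phi(x,W^{[i]}),u-\theta_i\rangle\big]\ge\frac{C'M}2-|f(x,W^{[1]})|-2\epsilon\|\theta_i\|\ge\log N.
$$
Apply this at $x_i$ and $x_i'$. Convexity of $\ell$ and the bound $\ell(\log N)\le1/N$ yield
$$\langle g_i,\theta_i-u\rangle\ge\mathcal L_i(W^{[i]})-1/N.$$
Expanding $\|\theta_{i+1}-u\|^2$ and summing, we obtain for every $n\le N$
$$
\|\theta_{n+1}-u\|^2+2\eta\sum_{i\le n}\mathcal L_i(W^{[i]})\le\|u\|^2+2\eta+N\eta^2G^2\le CM^2R^2,
$$
where the last step uses $R\ge1/G$. Consequently,

$$
\max_i\|\theta_i\|\le CMR,\qquad\frac1N\sum_{i=1}^N\mathcal L_i(W^{[i]})\le\frac{CM^2R}{\nu\sqrt N}.\tag{9}
$$

**Step 4: both errors at once.** By (i), distances between features of net points differ from their limits by at most $2\epsilon$. Moving two points to the net costs at most $2\epsilon$ for each of $\phi$ and $\Phi$. Therefore $\|\phi(x_i)-\phi(x_i')\|\le\omega+6\epsilon$.

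The radius conditions give $M\le2\Lambda$ and $\omega MR\le1$. Thus (ii), (8), and (9) imply
$$
|f(x_i,W^{[i]})-f(x_i',W^{[i]})|\le C\rho\sqrt{d+\Lambda}+(\omega+8\epsilon)\|\theta_i\|\le C_0,
$$
where $C_0$ depends only on $C_{\rm Lip}$.

If either $x_i$ or $x_i'$ is misclassified, both margins are therefore at most $C_0$. Then $\mathcal L_i(W^{[i]})\ge\ell(C_0)$, whatever the value of $\beta$. By (iii) and (9),
$$
\max\{E_{\rm clean},E_{\rm robust}\}\le\frac{CM^2R}{\ell(C_0)\,\nu\sqrt N}+C\sqrt{\frac\Lambda N}.
$$
Since $M\le2\Lambda$ and $1/G\le R<2\sqrt Q$, this proves (3). ∎

### B.3 Proof of Corollary 1

Since $\|\Phi\|\le G$, we have $R_\rho\ge1/G$, and again we may assume $R\in\mathcal R$. The definition of $R_\rho$ supplies a function $h$ satisfying (6). Step 1 and the derivation of (9) from (6) require only $\rho\le1$. The claim follows from (iii), (9), and $\mathbb 1\{z<0\}\le\ell(z)/\log2$. ∎

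## C Proof of Proposition 1

Here $C_{\rm Lip}=1$, so $C$ is an absolute constant. The network is $f(x,W)=\frac s3w_3^\top W_2(W_1x)_+$. The function $\phi$ is the same for both values of $s$, so Lemma 1 applies to both. Write $p(t)=(\cos t,\sin t)$.

### C.1 The kernel

Let $\zeta\sim\mathcal N(0,I_2)$, and let $\psi$ be the angle between $x$ and $x'$. Apply the law of large numbers to the three gradient blocks, and evaluate the Gaussian integrals as in Cho & Saul (2009). This gives
$$
\begin{aligned}
9k(x,x')&=\langle x,x'\rangle\,\mathbb P(\zeta^\top x>0,\ \zeta^\top x'>0)+2\,\mathbb E(\zeta^\top x)_+(\zeta^\top x')_+\\
&=\frac{3(\pi-\psi)\cos\psi+2\sin\psi}{2\pi}.
\end{aligned}
$$
In particular, $k(x,x)=1/6$ and $\omega^2\le C\rho$.

Both terms in the first line are positive semidefinite kernels. Keep only the first term, only the first coordinates of the inputs, and only those $\zeta$ whose angle is $r+\pi/2$ with $|r|\le1$. For $t_j\in(-1,1)$ and real $\mu_j$, we get

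$$
\Big\|\sum_j\mu_j\Phi(p(t_j))\Big\|^2\ge\frac1{18\pi}\int_{-1}^1\Big(\sum_{j:\,t_j>r}\mu_j\cos t_j\Big)^2dr.\tag{10}
$$

In particular, the features at distinct angles in $(-1,1)$ are linearly independent.

Let $H$ be Lipschitz on $[-1,1]$ with $H(-1)=0$. Then $H(t)=\cos t\int_{-1}^t(H/\cos)'$. The Cauchy–Schwarz inequality and (10) give

$$
\Big(\sum_j\mu_jH(t_j)\Big)^2\le I(H)\,\Big\|\sum_j\mu_j\Phi(p(t_j))\Big\|^2,\qquad I(H)=18\pi\int_{-1}^1\big((H/\cos)'\big)^2.\tag{11}
$$

### C.2 The attack at initialization

At initialization, let $\zeta_j$ be the rows of $\sqrt m\,W_1$, and put $\xi=\sqrt m\,W_2^\top w_3/\|w_3\|$. These are independent standard Gaussian vectors, and
$$
f(p(t),W^{[1]})=\frac{s\|w_3\|}{3\sqrt m}F(t),\qquad F(t)=\langle V(t),p(t)\rangle,\qquad V(t)=\frac1{\sqrt m}\sum_j\xi_j\zeta_j\mathbb 1\{\zeta_j^\top p(t)>0\}.
$$
The function $F$ is continuous, and $F'(t)=\langle V(t),p'(t)\rangle$ outside a finite set.

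By the central limit theorem, $V(0)$ converges in law to $\mathcal N(0,I_2/2)$. Choose $\kappa>0$ so that $V(0)\in[-1/\kappa,-3\kappa]^2$ with probability at least $0.24$ for all large $m$.

On $[0,t_0]$ with $t_0\le1/2$, each indicator switches at most once, and does so with probability $t_0/\pi$. Given the $\zeta_j$, the process $V(t)-V(0)$ thus runs through partial sums $S_n$ of independent centered vectors. Kolmogorov's inequality states that $\mathbb P(\max_n\|S_n\|>\kappa)\le\kappa^{-2}\,\mathbb E\|S_{\rm last}\|^2$. Applying it on both sides of zero gives
$$
\mathbb P\Big(\sup_{|t|\le t_0}\|V(t)-V(0)\|>\kappa\Big)\le\frac{4t_0}{\pi\kappa^2}.
$$

Fix $t_0\le1/2$ so that this bound is at most $0.01$, and so that $t_0\le\tau$, where $\tau$ comes from Lemma 1 with $\epsilon=1/10$. On the two events just described, $t_0\|V(0)\|\le\kappa$. Hence $F(t)$ and $F'(t)$ are within $2\kappa$ of the respective coordinates of $V(0)$. For large $m$, with probability at least $0.23$,

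$$
F\le-\kappa\quad\text{and}\quad F\text{ is strictly decreasing on }[-t_0,t_0].\tag{12}
$$

Choose $\rho_0$ so that $9\vartheta/4\le t_0$ whenever $\rho\le\rho_0$. The set $B(p(t),\rho)$ is the arc of angles $[t-\vartheta,t+\vartheta]$. Write $x_i=p(t_i)$. On the event (12), the worst-case attack gives exactly
$$
\hat x_i=p(t_i+y_i\vartheta),\qquad\check x_i=p(t_i+2y_i\vartheta).
$$

These angles and the $t_i$ are almost surely all distinct. On (12), the two kernel matrices are therefore positive definite, and they are functions of the sample that do not depend on $m$. Their least eigenvalues are at least some $\lambda_0>0$ outside a set of samples of probability $0.01$.

We also impose the conclusion of Lemma 1, together with $\|w_3\|\ge1/2$ and $\|\phi(p(0))\|\ge0.4$. These hold w.h.p., so for large $m$ all our events hold together with probability at least $1/5$.

### C.3 Small quadratic forms and large errors

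Suppose that $(1-\beta)H(t_i)+\beta H(t_i+y_i\vartheta)=y_i$ for all $i$. Then (11) gives $(\mu^\top\mathbf y)^2\le I(H)\,\mu^\top K_{\rm all}\mu$ for every $\mu\in\mathbb R^N$. Taking $\mu=K_{\rm all}^{-1}\mathbf y$ yields
$$\mathbf y^\top K_{\rm all}^{-1}\mathbf y\le I(H).$$
The same argument applies to $\widetilde K_{\rm all}$, with the angles $t_i+y_i\vartheta$ and $t_i+2y_i\vartheta$. Note also that $E_{\rm robust}\ge E_{\rm clean}$, since the adversary is worst-case.

**Case a).** The choice $H(t)=\min\{1,2(t+1)\}$ bounds both quadratic forms by an absolute constant.

For fixed $N$, we then have $\gamma=\mathcal O(1/m)$. Since $s=1$, Lemma 1 and induction give $\|W^{[i]}-W^{[1]}\|\le\gamma GN$. By (4), training changes every output by $\mathcal O(1/m)$. By (12), the initial outputs on the support are at most $-\kappa/(6\sqrt m)$. For large $m$, every iterate is thus negative on the whole support, while $y\equiv1$. Both errors equal $1$.

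**Case b).** Let $H$ be the odd function that equals $0$ on $[0,\vartheta/4]$, equals $1$ on $[3\vartheta/4,1/2]$, vanishes at $1$, and is linear on the gaps. Then $I(H)\le C/\rho$, and
$$
H(t_i)=0,\qquad H(t_i+y_i\vartheta)=H(t_i+2y_i\vartheta)=y_i.
$$
Use $H$ for $\widetilde K_{\rm all}$ and, when $\beta>0$, use $H/\beta$ for $K_{\rm all}$. This proves the bounds on the quadratic forms. Since $\omega^2\le C\rho$, it also proves $\omega\sqrt Q\le C$.

A fresh label is independent of the input and of training, so every nonzero prediction is wrong with probability $1/2$. It remains to rule out frequent zero outputs, which the strict inequality in the definition of the error does not count.

Under either scaling, $\|W^{[i]}-W^{[1]}\|\le\gamma sGN\le\tau$ for large $m$. For $W$ in this ball and $|t|\le t_0$, all features $\phi(p(t),W)$ lie within $0.1$ of a vector of norm at least $0.4$. Any two of them therefore have positive inner product.

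The update $W^{[i+1]}-W^{[i]}$ is $y_i$ times a nonnegative combination of two such features, with coefficients not both zero. By (4),
$$
y_i\big(f(x,W^{[i+1]})-f(x,W^{[i]})\big)>0
$$
for every $x$ in the support. Thus no two consecutive iterates vanish at the same $x$, and at least $\lfloor N/2\rfloor\ge N/3$ iterates are nonzero there. It follows that $E_{\rm clean}\ge1/6$. ∎
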